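# Primal cutting planes for set partitioning: a linear number of rounds where two ordinary rounds suffice

Claude

*Autonomous unpublished manuscript*

**Abstract:** A primal cut is a valid inequality that is tight at the current integer solution. These are the cuts available to the Integral Simplex Using Decomposition. We ask how many rounds of them are needed to prove optimality, compared with rounds of ordinary cuts. For a set partitioning problem with $m$ rows and $n$ columns, the cone of integral directions is reached after $m$ rounds of primal cuts from row disjunctions, or after $m\lceil\log_2 n\rceil$ rounds of primal split cuts. Our main result is a family of instances on which two rounds of ordinary cuts prove optimality, whereas $\Omega(m)$ rounds of all primal split cuts and all primal cuts from clique disjunctions leave the linear bound below half the optimum. All columns of these instances have incompatibility degree at most 3. We also treat bounded mixed 0–1 programs with $b\ge2$ binary variables and an optimal current solution. After $r\ge b$ rounds of primal lift-and-project cuts, the worst-case gap lies between $\binom b2/(r+b)$ and $\binom b2/(r-b+1)$ times an exact penalty parameter.

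**Key Words:** 0/1 programming, set partitioning, integral simplex, primal cutting planes, split cuts, rank.

## 1 Introduction

The Set Partitioning Problem (SPP) asks for a cheapest way to partition a set of tasks into subsets taken from a given list. In crew scheduling a good solution is often known in advance, and it is natural to improve it step by step. The Integral Simplex Using Decomposition (ISUD) of Zaghrouti et al. [19] does so by solving a linear program, the *complementary problem*, over the directions that leave the current solution $x^0$.

This program may return a direction that leads to a fractional point. Rosat, Elhallaoui, Soumis and Lodi [16] showed that the cutting planes for the complementary problem come from *primal cuts*, which are valid inequalities tight at $x^0$. They proved that every fractional extreme direction is removed by such a cut, and they designed separation procedures for primal clique and odd-cycle cuts. On their largest instances, the cuts served to certify optimality over a restricted set of columns.

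The restriction to tight cuts looks harmless. When a linear relaxation proves that $x^0$ is optimal, only the inequalities tight at $x^0$ take part in the proof. However, cuts are derived from earlier cuts, and an inequality that is slack at $x^0$ may be needed to derive a tight one. This raises the following question.

> How many rounds of primal cuts does the complementary problem need? Can it need many when a few rounds of ordinary cuts prove optimality?

We show that the worst-case number of rounds is linear in the number of rows, for cuts from split and clique disjunctions taken together. The worst case occurs on instances that ordinary cuts solve in two rounds. The lower bound covers the two families implemented in [16], as well as primal Gomory–Young, Gomory mixed-integer and lift-and-project cuts, in any combination and with any number of cuts per round.

The paper is organized as follows. Section 2 gives the notation, reviews earlier work and states our contributions. Sections 3 and 4 prove the upper and lower bounds for SPP. Section 5 deals with side constraints and mixed 0–1 programs, and Section 6 concludes.

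## 2 Literature review and contribution statement

### 2.1 Notations

We consider programs of the form
$$\min\{c^Tx \mid x\in Q,\ x_j\in\{0,1\}\text{ for } j\in B\},\tag{1}$$
where $Q\subseteq\mathbb R^n$ is a polytope on which $0\le x_j\le1$ for all $j\in B$. The feasible set is $\mathcal F$, and the current solution $x^0\in\mathcal F$ is fixed. We write $x(J)=\sum_{j\in J}x_j$. The unit vectors are $e_j$, the all-ones vector is $\mathbf 1$, and the indicator vector of $S$ is $\mathbf 1_S$.

For $X\subseteq\mathbb R^n$, let $\operatorname{cone}_0(X)$ be the set of finite nonnegative combinations of the vectors $x-x^0$, $x\in X$. The cone of feasible directions is $\Gamma_0=\operatorname{cone}_0(Q)$, and the *cone of integral directions* is $\Gamma^{int}=\operatorname{cone}_0(\mathcal F)$.

A *disjunction* is a finite union of polyhedra $D\supseteq\mathcal F$. A *cut from $D$* for a relaxation $Q'$ is an inequality valid for $Q'\cap D$. It is *primal* if it is tight at $x^0$. We use two general families.

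- The *variable disjunctions* $D_j=\{x\mid x_j\in\{0,1\}\}$, $j\in B$, give lift-and-project cuts.
- The *split disjunctions* $\{x\mid\pi^Tx\le\pi_0\text{ or }\pi^Tx\ge\pi_0+1\}$, with $(\pi,\pi_0)$ integer and $\pi$ zero outside $B$, give split cuts. These include the lift-and-project, Chvátal–Gomory and Gomory mixed-integer cuts.

### 2.2 Primal cuts and disjunctive cuts

Young [18] and Glover [10] obtained finite primal algorithms for pure integer programs, based on cuts of Chvátal–Gomory type. Arnold and Bellmore [1] reported that such algorithms often find an optimal solution quickly and then take many iterations to prove it optimal. Letchford and Lodi revisited the approach [11], combined it with branching for mixed 0–1 programs [12], and gave primal separation algorithms [13]. Eisenbrand et al. [9] proved that primal separation and optimization are polynomially equivalent for 0/1 polytopes. These works do not compare the number of rounds with that of ordinary cuts.

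For ordinary cuts, $|B|$ rounds of lift-and-project give the convex hull of $\mathcal F$ [3]. This follows from Balas's theorem on facial disjunctions [2], whose argument we adapt in Section 3. Lower bounds on the number of rounds are usually proved by *protecting* a fractional point with other points that survive one round less [6, 4]. Cornuéjols and Li [8] did this for split cuts with a parity argument. We use both ideas in Section 4. The effect we exploit has an analogue in logic, where restricting resolution to clauses of a prescribed sign weakens it [5].

With general integer variables, disjunctive cuts may converge only in the limit [7, 14]. The examples of Section 5 behave like the one of Cook, Kannan and Schrijver [7], although their integer variables are binary.

### 2.3 The Set Partitioning Problem

In SPP all variables are binary and $Q=\{x\ge0\mid Ax=\mathbf 1\}$, where $A\in\{0,1\}^{m\times n}$ has no zero column. The *basic* columns are $\mathcal P=\{j\mid x^0_j=1\}$, and the others form the set $\mathcal Z$. Two columns *conflict* if they cover a common row. A set of columns without conflicts is *column-disjoint*, and a set of pairwise conflicting columns is a *clique*.

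A clique $W$ defines the *clique disjunction*
$$D_W=\{x\mid x_j\in\{0,1\}\text{ for all }j\in W,\ x(W)\le1\}.$$
When $W$ consists of all columns covering one row, we call $D_W$ a *row disjunction*. The clique inequality $x(W)\le1$ is a cut from $D_W$. Odd-cycle inequalities are Chvátal–Gomory cuts, hence split cuts.

The complementary problem minimizes $c^Td$ over the section $\{d\in\Gamma_0\mid d(\mathcal Z)=1\}$, once the columns that are sums of basic columns have been set aside. ISUD introduces the columns by increasing *incompatibility degree* [16, Definition 1]. We need this notion only for a column that covers at most one row of each basic column. Its degree is then the number of pairs of consecutive rows of a basic column of which it covers exactly one.

### 2.4 Contribution statement

Theorem 1 and Corollary 1 show that finitely many rounds of primal disjunctive cuts give $\Gamma^{int}$ for SPP, and that $m$ rounds of row disjunctions are enough. Theorem 2, the main result, gives instances that need $\Omega(m)$ primal rounds of split and clique disjunctions but only two ordinary rounds. Proposition 2 shows that Theorem 1 fails when one side constraint is added. Theorem 3 determines the worst-case convergence rate of primal lift-and-project cuts on programs of the form (1), including its leading constant.

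## 3 Rounds of primal cuts in the complementary problem

### 3.1 Primal closures

**Definition 1** Let $\mathcal D$ be a nonempty family of disjunctions. Put $Q_0=Q$. Let $Q_{r+1}$ be the set of points of $Q_r$ that satisfy every primal cut for $Q_r$ from every $D\in\mathcal D$, and put $\Gamma_r=\operatorname{cone}_0(Q_r)$. *Ordinary* rounds are defined in the same way, with all cuts allowed.

Clearly $\mathcal F\subseteq Q_r$. A cut for a relaxation is also a cut for any smaller relaxation, so enlarging $\mathcal D$ can only shrink $Q_r$. For the same reason, the relaxation of any algorithm that adds $r$ rounds of primal cuts from $\mathcal D$ contains $Q_r$. Note that cuts may be derived from all constraints of $Q$, including those that are slack at $x^0$.

**Lemma 1** *The following statements hold for all $r\ge0$.*

1. *$Q_r=Q\cap(x^0+\Gamma_r)$.*
2. *If $x\in Q$ and $x-x^0\in\operatorname{cone}_0(Q_r\cap D)$ for every $D\in\mathcal D$, then $x\in Q_{r+1}$.*
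3. *If $\mathcal D$ is finite, then $Q_r$ is a polytope and $\Gamma_{r+1}=\bigcap_{D\in\mathcal D}\operatorname{cone}_0(Q_r\cap D)$.*

**Proof.** All added cuts are tight at $x^0$, so $Q_r=Q\cap(x^0+C)$ for some convex cone $C$. Since $Q_r-x^0\subseteq\Gamma_r\subseteq C$, the first statement follows.

In the second statement, $x-x^0\in\Gamma_r$, so $x\in Q_r$. A primal cut from $D$ reads $a^T(x-x^0)\le0$, and therefore holds on all of $x^0+\operatorname{cone}_0(Q_r\cap D)$.

For the third, suppose that $Q_r$ is a polytope. Each $\operatorname{cone}_0(Q_r\cap D)$ is then finitely generated. By Farkas' lemma, the primal cuts from $D$ describe its translate by $x^0$. If $C'$ is the intersection of these cones, then $Q_{r+1}=Q_r\cap(x^0+C')$ is a polytope. Every $d\in C'\subseteq\Gamma_r$ has a positive multiple in $Q_r-x^0$, so $\Gamma_{r+1}=C'$. □

**Remark 1** For a finite family, one ordinary round gives $\bigcap_D\operatorname{conv}(Q\cap D)$, whose cone of directions at $x^0$ is $\Gamma_1$. Thus, if one ordinary round proves that $x^0$ is optimal, so does one primal round. A difference can first appear at two rounds.

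### 3.2 Upper bounds for set partitioning

For extreme directions, the next lemma is due to Zaghrouti et al. [19]; see also [16, Proposition 5]. It is closely related to the quasi-integrality of SPP [17].

**Lemma 2** *In SPP, if $d\in\Gamma_0$ and the support of $d_{\mathcal Z}$ is column-disjoint, then $d\in\Gamma^{int}$.*

**Proof.** We have $Ad=0$ and $d_{\mathcal Z}\ge0$. Take a row, and let $l$ be the basic column covering it. Then $-d_l$ is the sum of the $d_j$ over the columns $j\in\mathcal Z$ that cover this row, and at most one of these terms is nonzero.

Hence, for each $\theta>0$, the column-disjoint sets $\{l\in\mathcal P\mid -d_l\ge\theta\}$ and $\{j\in\mathcal Z\mid d_j\ge\theta\}$ cover the same rows. Exchanging them in $x^0$ gives a solution $x^\theta\in\mathcal F$. The identity $d=\int_0^\infty(x^\theta-x^0)\,d\theta$ expresses $d$ as a finite nonnegative combination of integral directions. □

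We say that $D$ *separates* two columns $i$ and $j$ if $x_ix_j=0$ on $Q\cap D$.

**Theorem 1** *Consider an SPP instance. Suppose that every conflicting pair of columns of $\mathcal Z$ is separated by one of the disjunctions $D^1,\dots,D^k\in\mathcal D$. Then $\Gamma_k=\Gamma^{int}$.*

**Proof.** The inclusion $\Gamma^{int}\subseteq\Gamma_k$ always holds. For the converse, we may assume that $\mathcal D$ is finite. Call $d\in\Gamma_0$ *$s$-disjoint* if $d_id_j=0$ for every pair $i,j\in\mathcal Z$ separated by one of $D^1,\dots,D^s$. We show by induction that every vector of $\Gamma_s$ is a sum of $s$-disjoint vectors. This is trivial for $s=0$.

By Lemma 1, a vector of $\Gamma_s$ is a sum of vectors $d'=\lambda(x-x^0)$, with $\lambda\ge0$ and $x\in Q_{s-1}\cap D^s$. Since $d'_{\mathcal Z}=\lambda x_{\mathcal Z}$, we have $d'_id'_j=0$ for the pairs of $\mathcal Z$ separated by $D^s$. Moreover $d'\in\Gamma_{s-1}$, so $d'$ is a sum of $(s-1)$-disjoint vectors $d''$. These are nonnegative on $\mathcal Z$, so the support of each $d''_{\mathcal Z}$ lies in that of $d'_{\mathcal Z}$. Each $d''$ is therefore $s$-disjoint.

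Lemma 2 applies to every $k$-disjoint vector, which completes the proof. □

**Corollary 1** *For every SPP instance and every $x^0\in\mathcal F$, the cone $\Gamma^{int}$ is reached after at most $m$ primal rounds of row disjunctions, $|\mathcal Z|$ primal rounds of variable disjunctions, or $m\lceil\log_2n\rceil$ primal rounds of split disjunctions.*

**Proof.** A row disjunction separates all pairs covering its row. The disjunction $D_j$ separates $j$ from every column in conflict with it.

For splits, fix a row and a bit position. Let $J$ consist of the columns $j$ that cover the row and for which this bit of $j-1$ equals 1. The split "$x(J)\le0$ or $x(J)\ge1$" separates the columns of $J$ from the other columns covering the row. Any two indices differ in one of $\lceil\log_2n\rceil$ bits. □

## 4 A linear number of rounds may be necessary

In this section, $\mathcal D$ is the family of all split disjunctions and all clique disjunctions.

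**Theorem 2** *For every $r\ge1$ there is an SPP instance with $m=3456r+50$ rows, $O(m^2)$ columns, nonnegative integer costs and a unique optimal solution $x^0$, such that:*

1. *every nonbasic column has incompatibility degree 1, 2 or 3;*
2. *two ordinary rounds, with fewer than $m$ cuts in total, prove that $x^0$ is optimal, using either only Chvátal–Gomory cuts or only lift-and-project cuts;*
3. *after $r$ primal rounds from $\mathcal D$, we still have $\min\{c^Tx\mid x\in Q_r\}<\frac12c^Tx^0$.*

Together with Corollary 1, this shows that the worst-case number of primal rounds for $\mathcal D$ is $\Theta(m)$.

The instances encode an attempt to place $N$ tasks on $N-1$ machines. The capacity of each machine is a clique inequality that is slack at $x^0$, and ordinary cuts derive all these inequalities at once. We will see that a primal round can exploit only a bounded number of machines.

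### 4.1 The instances

Let $q=128r+2$ and $N=3q$. There are $N$ *tasks*, divided into three classes of size $q$, and $N-1$ *machines*. Each task $i$ has two *options* $o=(i,1)$ and $o=(i,2)$. We write $\kappa(o)\in\{1,2,3\}$ for the class of the task of $o$. Put $\mathcal C=\{\{1\},\{1,2\},\{1,3\},\{2,3\}\}$.

There is a row $a_i$ for each task, two rows $b_o,b'_o$ for each option, and a row $(h,C)$ for each machine $h$ and each $C\in\mathcal C$. Thus $m=9N-4=3456r+50$. The columns are as follows.

| Column | Rows covered | Cost | Value in $x^0$ |
|---|---|---|---|
| $L$ | all rows $a_i$ | $N$ | 1 |
| $L_o$ | $b_o,\ b'_o$ | 0 | 1 |
| $L_{h,C}$ | $(h,C)$ | 0 | 1 |
| $V_o$, with $o$ an option of $i$ | $a_i,\ b_o$ | 0 | 0 |
| $E_o$ | $b_o$ | 1 | 0 |
| $Y_{oh}$ | $b'_o$, and $(h,C)$ for all $C\ni\kappa(o)$ | 0 | 0 |

Order the rows so that those of each basic column are consecutive. Then $E_o$ and $Y_{oh}$ have incompatibility degree 1, and $V_o$ has degree 2 or 3. This is the first statement of Theorem 2.

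Let $v_o$ and $y_{oh}$ be the variables of $V_o$ and $Y_{oh}$. Put $t=1-x_L$ and $y(o)=\sum_hy_{oh}$. The remaining variables are given by
$$x_{L_o}=1-y(o),\qquad x_{E_o}=y(o)-v_o,\qquad x_{L_{h,C}}=1-\sum_{o:\,\kappa(o)\in C}y_{oh}.\tag{2}$$
We may therefore use $(t,v,y)$ as coordinates. In these coordinates, $Q$ is defined by $v,y\ge0$ and
$$v_{(i,1)}+v_{(i,2)}=t\le1,\qquad v_o\le y(o)\le1,\qquad\sum_{o:\,\kappa(o)\in C}y_{oh}\le1,\tag{3}$$
for all $i$, $o$, $h$ and $C$. The point $x^0$ is the origin, and the cost is $N(1-t)+\sum_o(y(o)-v_o)$.

**Observation 1** *For each $o$ and $h$, the point with $y_{oh}=1$ and all other coordinates $(t,v,y)$ equal to zero is in $\mathcal F$. We denote its direction by $u^{oh}$.*

### 4.2 Two rounds of ordinary cuts

**Proposition 1** *The solution $x^0$ is the unique optimum, and the second statement of Theorem 2 holds.*

**Proof.** For each machine $h$, consider the clique inequality
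$$\sum_oy_{oh}\le1.\tag{4}$$
It is a Chvátal–Gomory cut: add the last inequality of (3) for $C=\{1,2\},\{1,3\},\{2,3\}$, divide by two and round down.

It is also a lift-and-project cut for the variable of $L_{h,\{1\}}$. If the load of class 1 on $h$ is 0, then (4) follows from $C=\{2,3\}$. If this load is 1, then $C=\{1,2\}$ and $C=\{1,3\}$ force the other two loads to be 0.

After the $N-1$ cuts (4) have been added,
$$Nt=\sum_ov_o\le\sum_{o,h}y_{oh}\le N-1.$$
Hence $t\le0$ follows in a second round, by rounding or by the disjunction on $x_L$. Then $v=0$, and the cost equals $N+\sum_{o,h}y_{oh}$. It is minimized only at $x^0$. □

### 4.3 States and reductions

We now describe the fractional points that survive primal cuts. Put $\alpha=1/(4q)$.

**Definition 2** A *state* consists of:

- a set of *assigned* tasks, each with an option $o_i$ of that task and a machine $h_i$, the machines $h_i$ being distinct;
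- a set $K$ of *open* machines, containing no $h_i$;
- numbers $y_{oh}\in[0,\alpha]$ for each $h\in K$ and each *free* option $o$, that is, each option of an unassigned task.

The *point* of the state has $t=1$. It has $v_{o_i}=y_{o_ih_i}=1$ for the assigned tasks. For the free options, it has $v_o=1/2$ and the given values $y_{oh}$. All other coordinates of $v$ and $y$ are zero.

The *loss* of a free option and the *potential* of the state are
$$\varepsilon_o=\sum_{h\in K}(\alpha-y_{oh}),\qquad\Phi=(N-1-|K|)+16\sum_{o\text{ free}}\varepsilon_o.$$
The state is *admissible* if $\Phi\le q/2-1$ and $\varepsilon_o\le1/8$ for every free option.

**Lemma 3** *The point of an admissible state belongs to $Q$, and $1/2\le y(o)<3/4$ for every free option.*

**Proof.** We have $N-1-|K|\le\Phi\le q/2-1$, so $5q/2\le|K|<3q$. The bounds on $y(o)=\alpha|K|-\varepsilon_o$ follow. Two classes contain $4q$ options, so their load on an open machine is at most $4q\alpha=1$. Any other machine has total load 0 or 1. The remaining constraints of (3) are immediate. □

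**Definition 3** A state *reduces* to a finite set of states if its point is a convex combination of their points plus a nonnegative combination of the directions $u^{oh}$.

Equivalently, some convex combination of their points has the same $v$ as the given point, and has $y$ smaller or equal in every coordinate. Reductions can be composed. We use three operations on an admissible state.

- **Lower.** Decrease some of the numbers $y_{oh}$, keeping them nonnegative, by a total amount $\mu$. The potential increases by $16\mu$.
- **Close $h\in K$.** Remove $h$ from $K$. No loss increases, and the potential increases by at most 1.
- **Assign an unassigned task $i$.** For each option $o$ of $i$ and each $h\in K$, form the state in which $i$ is assigned to $(o,h)$ and $h$ is removed from $K$. In each of these states no remaining loss has increased, and the potential has increased by at most $1-16(\varepsilon_{(i,1)}+\varepsilon_{(i,2)})$.

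**Lemma 4** *Each of the three operations is a reduction.*

**Proof.** The first two keep $v$ and decrease $y$. For the third, give the state $(o,h)$ the weight
$$\lambda_{oh}=\frac{y_{oh}}{2\,y(o)}.$$
The weights sum to $1/2$ for each of the two options of $i$, so the combination is convex and reproduces $v$. For an option $o$ of $i$, the combination has $y$-coordinates $\lambda_{oh}$, and $\lambda_{oh}\le y_{oh}$ because $y(o)\ge1/2$. No other $y$-coordinate increases in any of the new states. □

This is where tightness is used. A primal cut is satisfied along every direction $u^{oh}$. So if it holds at the reduced points, it holds at the original point. The slack inequalities (4) do not have this property.

### 4.4 Reducing a state into a disjunction

**Lemma 5** *Let $D\in\mathcal D$, and consider an admissible state with potential $\Phi\le q/2-65$. It reduces to admissible states of potential at most $\Phi+64$ whose points lie in $D$.*

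**Proof.** Every state built below has potential at most $\Phi+64\le q/2-1$ and losses at most $1/8$. All of them are therefore admissible, and Lemmas 3 and 4 apply throughout.

*Clique disjunctions.* Let $D=D_W$. Label $L_o$, $V_o$ and $E_o$ with the task of $o$. Label $L_{h,C}$ with the machine $h$, and label $Y_{oh}$ with both the task of $o$ and the machine $h$. Two conflicting columns other than $L$ share a label.

We claim that all columns of $W\setminus\{L\}$ share one label. This is clear if one of them has a single label. Otherwise their labels are pairs (task, machine) that pairwise agree in a coordinate, and such pairs all agree in the same coordinate.

If the common label is a task, assign it, unless it is already assigned. If it is a machine, close it, unless it is not open. By (2), every column with that label now has value 0 or 1, and $x_L=0$. Two conflicting columns cannot both have value 1 in $Q$. The resulting points thus lie in $D_W$, and the potential has increased by at most 1.

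*Split disjunctions.* Let $D$ be defined by $(\pi,\pi_0)$. It suffices to reach points at which $\pi^Tx$ is an integer. By (2), at the point of any state we have
$$\pi^Tx=\beta+\sum_o\beta_ov_o+\sum_{o,h}\gamma_{oh}y_{oh},\tag{5}$$
where the integers $\beta$, $\beta_o$ and $\gamma_{oh}$ do not depend on the state.

As long as some free option has loss at least $1/16$, assign its task. This never increases the potential, and it ends because the number of unassigned tasks decreases. We treat each resulting state separately. We may thus assume that all losses are below $1/16$.

For a free option $o$, let $\mu^+_o$ be the sum of the $y_{oh}$ with $\gamma_{oh}>0$, and let $\mu^-_o$ be the sum of those with $\gamma_{oh}<0$. Put $\mu_o=\mu^+_o+\mu^-_o$. We distinguish two cases.

(i) $\sum_{o\text{ free}}\min(\mu_o,1/16)\ge2$. Then $\sum_{o\text{ free}}\min(\mu^\pm_o,1/16)\ge1$ for one of the two signs. We can therefore lower entries whose coefficients $\gamma_{oh}$ have that sign by a total of exactly 1, taking at most $1/16$ from each option. These coefficients are nonzero integers of the same sign, so (5) changes by at least 1 in absolute value.

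Perform this decrease continuously, and stop as soon as (5) is an integer. The losses stay below $1/8$, and the potential increases by at most 16.

(ii) $\sum_{o\text{ free}}\min(\mu_o,1/16)<2$. At most 31 free options have $\mu_o\ge1/16$. Assign their tasks, which increases the potential by at most 31. The values $\mu_o$ of the options that remain free do not increase. Hence, in each resulting state, they are all below $1/16$ and their sum is below 2.

Now lower to zero every $y_{oh}$ with $o$ free and $\gamma_{oh}\ne0$. The losses stay below $1/8$, and the potential increases by less than 32. At this stage, (5) differs by an integer from
$$\sum_{i\text{ unassigned}}\frac{\beta_{(i,1)}+\beta_{(i,2)}}2.$$
If this sum is an integer, we are done. Otherwise an odd number of its numerators are odd. Assign one task with an odd numerator. In every resulting state, that task contributes an integer to (5), an even number of odd numerators remain, and the free entries with $\gamma_{oh}\ne0$ are still zero. So (5) is an integer.

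The total increase of the potential is at most $31+32+1=64$. □

### 4.5 Proof of Theorem 2

Only the third statement remains. We prove by induction on $s\ge0$ that the point of every admissible state with
$$\Phi\le q/2-1-64s$$
belongs to $Q_s$. For $s=0$, this is Lemma 3.

Let $x$ be the point of an admissible state with $\Phi\le q/2-1-64(s+1)$, and let $D\in\mathcal D$. By Lemma 5 and the induction hypothesis, $x$ is a convex combination of points of $Q_s\cap D$ plus a nonnegative combination of the $u^{oh}$. By Observation 1, $x^0+u^{oh}\in\mathcal F\subseteq Q_s\cap D$. Hence $x-x^0\in\operatorname{cone}_0(Q_s\cap D)$. This holds for every $D$, and $x\in Q$, so Lemma 1 gives $x\in Q_{s+1}$.

Consider the state with no assigned task, all machines open and all $y_{oh}=\alpha$. Its potential is $0=q/2-1-64r$, so its point lies in $Q_r$. By Lemma 3, the cost of this point is
$$\sum_o\left(y(o)-\tfrac12\right)<2N\cdot\tfrac14=\tfrac12c^Tx^0.\qquad\square$$

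**Remark 2** Since $x^0$ is the unique optimum, a primal algorithm started at $x^0$ never moves, and so cannot obtain cuts that are tight at another solution. If instead the columns $E_o$ are given cost 0, then all feasible solutions cost $N$ and the points of all states cost 0. In that variant, the lower bound also holds when the inequality $c^Tx\le c^Tx^0$ is added to $Q$.

## 5 Side constraints and mixed 0–1 programs

The conclusion of [16] calls for an extension of ISUD to problems with side constraints. In this section, $\mathcal D$ is the family of variable disjunctions, and $x^0$ is optimal. We put
$$f(x)=c^T(x^0-x),\qquad\operatorname{gap}_r=\max\{f(x)\mid x\in Q_r\}.$$

### 5.1 One side constraint

Take four disjoint triples of rows. Each triple has one column of cost 1 that covers it, and three singleton columns of cost 0. Add the side constraint that at most 9 columns are used. A solution $x^0$ that covers the first two triples with one column each, and the last two with singletons, is optimal.

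**Proposition 2** *For this instance, $\operatorname{gap}_r\ge1/(r+2)$ for all $r\ge0$.*

**Proof.** Let $\xi_1,\xi_2$ be the common values of the singleton columns in the first two triples. Let $\xi_3,\xi_4$ be the values of the large columns of the last two. In these coordinates $x^0=0$ and $f=\xi_1+\xi_2-\xi_3-\xi_4$. The number of columns used is $8+2f$, so $Q=\{\xi\in[0,1]^4\mid f\le1/2\}$. The variable disjunctions are $\xi_j\in\{0,1\}$.

Put $\theta=1/(r+2)$. We show by induction that $\mathbf 1-\theta e_k\in Q_r$ for $k=3,4$. This is clear for $r=0$. Let $\theta'=1/(r+3)$, so that $(1-\theta')\theta=\theta'$, and let $\{k,k'\}=\{3,4\}$.

The point $\mathbf 1-\theta'e_k$ lies between $\mathbf 1-\theta e_k$ and $\mathbf 1\in\mathcal F$. It is therefore in $Q_r\cap D_j$ for every $j\ne k$. For $j=k$, we write
$$\mathbf 1-\theta'e_k=(1-\theta')(\mathbf 1-\theta e_{k'})+\theta'(e_1+e_{k'})+\theta'(e_2+e_{k'}).$$
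The three points on the right are in $Q_r\cap D_k$. Lemma 1 gives $\mathbf 1-\theta'e_k\in Q_{r+1}$. Finally, $f(\mathbf 1-\theta e_k)=\theta$. □

One Chvátal–Gomory cut solves this instance. Its purpose is to show that the finite termination in Corollary 1 depends on the set partitioning structure.

### 5.2 The worst-case rate of convergence

Let $b=|B|$ and $\delta(x)=\sum_{j\in B}\min(x_j,1-x_j)$. An *exact penalty parameter* (compare [15]) is a number $H\ge0$ such that
$$f(x)\le H\delta(x)\qquad\text{for all }x\in Q.\tag{6}$$
Such a number exists. The hyperplanes $x_j=1/2$, $j\in B$, divide $Q$ into finitely many polytopes on which $\delta$ is affine. At each of their vertices, either $\delta>0$, or the vertex is feasible and $f\le0$.

**Theorem 3** *Let $x^0$ be optimal for a program (1) with $b\ge2$ binary variables, and let $H$ satisfy (6). After $r\ge b$ rounds of primal lift-and-project cuts,*
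$$\operatorname{gap}_r\le\binom b2\frac H{r-b+1}.$$
*Conversely, for every $b\ge2$ there is such a program, with one continuous variable and $H=1$, for which*
$$\operatorname{gap}_r\ge\binom b2\frac1{r+b}\qquad\text{for all }r\ge0.$$

**Proof.** *Upper bound.* After complementing variables, we may assume that $x^0_j=0$ for all $j\in B$. For integers $s,k\ge0$, let $I(s,k)$ be the following statement. If $j_1,\dots,j_s\in B$ are distinct, $r\ge\max(0,s+k-1)$, and $x\in Q_r$ vanishes on $B\setminus\{j_1,\dots,j_s\}$, then
$$kf(x)\le H\sum_{i=1}^s(i-1)x_{j_i}.\tag{7}$$
The statement $I(s,0)$ is trivial, and $I(0,k)$ follows from (6). For $s,k\ge1$, we derive $I(s,k)$ from $I(s-1,k)$ and $I(s,k-1)$.

By Lemma 1, $x-x^0$ is a combination with positive coefficients of vectors $x'-x^0$, where $x'\in Q_{r-1}\cap D_{j_s}$. By nonnegativity, each $x'$ also vanishes on $B\setminus\{j_1,\dots,j_s\}$. Both sides of (7) are linear in $x-x^0$, so it suffices to prove (7) for $x'$.

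If $x'_{j_s}=0$, then (7) is $I(s-1,k)$. If $x'_{j_s}=1$, put $\zeta=\sum_{i<s}(1-x'_{j_i})$. Applying $I(s,k-1)$ to the order $j_s,j_1,\dots,j_{s-1}$ gives
$$(k-1)f(x')\le H\sum_{i<s}i\,x'_{j_i}=H\Big(\sum_{i=1}^s(i-1)x'_{j_i}-\zeta\Big).$$
Moreover, $f(x')\le H\delta(x')\le H\zeta$ by (6). Adding the two inequalities gives (7). The upper bound follows from $I(b,r-b+1)$.

*Lower bound.* Let
$$Q=\{(\xi,z)\in[0,1]^b\times\mathbb R\mid0\le z\le\delta(\xi)\},$$
where $\xi$ is binary and the cost is $-z$. This set is a polytope, because $\delta$ is concave and piecewise linear. The point $x^0=0$ is optimal, $f=z$, and (6) holds with $H=1$.

Put $g(s,r)=s(s-1)/(2r+s)$. We show by induction on $r$ that
$$(\mathbf 1_S,g(s,r))\in\Gamma_r\qquad\text{whenever }|S|=s\ge1.\tag{8}$$
For $r=0$, half of this vector lies in $Q$. For $s=1$, the vector is a feasible point. Since $(\mathbf 1_S,0)\in\mathcal F$, the last coordinate of a vector $(\mathbf 1_S,z)$ can be lowered to any nonnegative value without leaving $\Gamma_r$ or $\operatorname{cone}_0(Q_r\cap D_j)$.

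Assume (8) for $r$, and let $s\ge2$. By Lemma 1, we must place $(\mathbf 1_S,g(s,r+1))$ in $\operatorname{cone}_0(Q_r\cap D_j)$ for every $j$. If $j\notin S$, a small positive multiple of this vector already lies in $Q_r\cap D_j$.

If $j\in S$, put $\theta=s/(2r+2s)\le1/2$ and
$$w=(1-\theta)(\mathbf 1_S,g(s,r))+\theta(e_j,0)=\big(e_j+(1-\theta)\mathbf 1_{S\setminus\{j\}},\ (s-1)\theta\big).$$
The point $w$ is in $\Gamma_r$ and in $Q$, hence in $Q_r\cap D_j$. The vector $w'=\theta(\mathbf 1_{S\setminus\{j\}},g(s-1,r))$ is in $\Gamma_r$ and has $j$th coordinate zero, so it is in $\operatorname{cone}_0(Q_r\cap D_j)$. Their sum is $(\mathbf 1_S,z)$, where
$$z=\frac{s(s-1)(2r+2s-3)}{(2r+2s)(2r+s-1)}\ \ge\ \frac{s(s-1)}{2r+s+2}=g(s,r+1).$$
To check this inequality, put $U=2r+2s-3$ and $V=2r+s-1$. It then reads $U(V+3)\ge(U+3)V$, which holds because $s\ge2$ gives $U\ge V$. This proves (8).

For $s=b$, the point $w\in Q_r$ has $f(w)=(b-1)\theta=\binom b2/(r+b)$. □

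## 6 Conclusions

For set partitioning, primal cuts from row disjunctions remove all fractional directions from the complementary problem in at most $m$ rounds. Requiring cuts to be tight at the current solution nevertheless has a cost. It can turn a proof of optimality with two rounds into one with $\Omega(m)$ rounds, even when all split and clique disjunctions are available and all columns have incompatibility degree at most 3. On the instances of Section 4, it would be enough to keep the clique cuts (4), although they are slack at $x^0$, and to use them in deriving one primal cut. This suggests that the separation routines of a primal algorithm may benefit from slack cuts that never enter the complementary problem. We have not tested this numerically.

Three questions remain open. First, for split cuts alone, our bounds $\Omega(m)$ and $O(m\log n)$ differ by a logarithmic factor. Second, our instances have $\Theta(m^2)$ columns, and we do not know whether the same separation holds with $O(m)$ columns. Last, Theorem 2 counts rounds. We do not know whether, on set partitioning problems, primal lift-and-project proofs can require superpolynomially more cuts than ordinary ones.
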